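\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[authoryear]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathscr{L}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\arsinh}{\operatorname{arsinh}}

\title{Sharp Stability of the Stein--Laplace Characterization and Exact Detection Boundaries of Goodness-of-fit Tests for the Pareto Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Pareto distribution $P(\alpha)$ is the only law that satisfies a certain Stein-type identity for the Laplace transform. This article determines how far from $P(\alpha)$ a law can be when the identity holds approximately. With the shape parameter fitted by maximum likelihood, the smallest integrated squared discrepancy at Kolmogorov distance at least $d$ is, for small $d$ and up to constant factors, $\exp(-\kappa_\alpha/d)$, where $\kappa_\alpha=\pi^2\sqrt{\alpha}\,(\alpha/(\alpha+1))^{(\alpha+1)/2}$. We also find the exact order for the supremum discrepancy and for a more recent variant. No density is assumed, so the inequalities apply to empirical distributions. It follows that the associated bootstrap tests have the detection boundary $\kappa_\alpha/\log n$, which we locate to within $O(1/\log^2 n)$. The scale parameter may be known or estimated.
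\end{abstract}

\section{Introduction}
The Pareto distribution is a standard model for incomes, insurance claims and other heavy-tailed data, and many goodness-of-fit (gof) tests are available for it (see \citet{ndwandwe} for a comparison). A large group of these tests starts from a characterization and rejects when the sample violates the characterizing identity by too much. What such a test can detect depends on the stability of the characterization, that is, on how close to the Pareto law a small violation forces a distribution to be.

Stein's method (\citet{stein72}) is a systematic source of characterizations. \citet{betsch} put them in fixed-point form, and \citet{ebner} combined this form with the Laplace transform to test for the Weibull law. For the Pareto law, Theorem 1 of \citet{BK} states that a positive random variable $X$ with a differentiable density $f$ and $\E|Xf'(X)/f(X)|<\infty$ has the distribution $P(\alpha)$ if and only if
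\begin{equation}\label{D}
D(t):=\E\bigg(\frac{\alpha+1}{X}\cdot\frac{e^{-t}-e^{-tX}}{t}-e^{-tX}\bigg)
\end{equation}
vanishes for all $t>0$. Their statistics $\mathscr{DS}_2$ and $\mathscr{DS}_3$ are the empirical versions of $\sup|D|$ and $\int D^2$. Subsequently, \citet{BEK} characterized $P(\alpha)$ among all positive random variables by the vanishing of
\begin{equation}\label{Dstar}
D^*(t):=\alpha e^{-t}-\E\bigg(\Big(t+\frac{\alpha+1}{X}\Big)e^{-tX}\bigg).
\end{equation}
For the empirical version $S_n$ of $\int (D^*)^2$, with known scale, they proved bootstrap validity and consistency against fixed alternatives with a finite positive logarithmic moment. Both characterizations are qualitative, and we know of no quantitative form of either. In related work, \citet{gorham} and \citet{barp} study when kernel Stein discrepancies control weak convergence, \citet{hagrass} obtain separation rates for kernel Stein tests under smoothness assumptions, and \citet{ermakov} studies uniform consistency of the Kolmogorov test.

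Recovering a distribution from its Laplace transform on the real axis is an ill-posed problem. Logarithmic error bounds, proved by one-sided approximation, are classical in Tauberian remainder theory (\citet{freud}; \citet[Chapter VII]{korevaar}). We follow that strategy, using the extremal functions of Beurling and Selberg as presented by \citet{vaaler}; see also the smoothing inequality of \citet{prawitz}. Our extremal examples use the exponential accuracy of the trapezoidal rule (see \citet{trefethen}). The logarithmic order is therefore to be expected. The work lies in making the two sides match up to a constant factor in the discrepancy, which requires the exact constant in the exponent.

Let $P(\alpha,\beta)$ have the distribution function $1-(x/\beta)^{-\alpha}$, $x\ge\beta$, let $P(\alpha)=P(\alpha,1)$, and write $F_\alpha$ for the distribution function of $P(\alpha)$. Put
\begin{equation}\label{kappa}
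\kappa_\alpha=\pi^2\sqrt{\alpha}\,\Big(\frac{\alpha}{\alpha+1}\Big)^{(\alpha+1)/2}.
\end{equation}
Our main result (Theorems \ref{main} and \ref{sharp}) is that, as $d\to0$,
\[
\inf\,\sup_{t>0}D(t)^2\asymp d\,e^{-\kappa_\alpha/d},\qquad
\inf\int_0^\infty D^2\asymp e^{-\kappa_\alpha/d},\qquad
\inf\int_0^\infty (D^*)^2\asymp d^{-2}e^{-\kappa_\alpha/d}.
\]
The infima are over all laws on $(0,\infty)$ at Kolmogorov distance at least $d$ from $P(\alpha)$. In the second we also require $\E\log X\le1/\alpha$. This condition cannot be dropped, and it holds automatically when $\alpha$ is fitted by maximum likelihood. The lower bounds contain the uniqueness parts of both earlier characterizations. They also lead to the exact detection boundaries of $\mathscr{DS}_2$, $\mathscr{DS}_3$ and $S_n$. We allow an estimated scale parameter, an extension posed as an open problem by \citet{BK}.

Section \ref{stab} proves the stability theorem and its sharpness. Section \ref{stat} describes the tests, Section \ref{asy} gives their asymptotic theory, and Section \ref{concl} lists some open problems.

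We identify a law with its distribution function and write $\LL_F(t)=\int e^{-tx}\dd F(x)$ and $\LL_\alpha=\LL_{F_\alpha}$. The norms $\|\cdot\|_\infty$ and $\|\cdot\|_2$ are taken on $(0,\infty)$, and $\varepsilon_x$ is the unit mass at $x$. The letters $c,C$ denote positive constants that may change from line to line, and $A\asymp B$ means $cB\le A\le CB$.

\section{Stability of the Stein--Laplace Characterization}\label{stab}
Let $X$ have an arbitrary law $F$ on $(0,\infty)$. We write $D(t;F,\alpha)$ and $D^*(t;F,\alpha)$ when the dependence matters. These quantities are finite if $\E(1/X)<\infty$ and equal $-\infty$ otherwise. Continuing the numbering of \citet{BK}, define the departure measures and exponents
\[
\delta_2(F,\alpha)=\|D\|_\infty,\quad \delta_3(F,\alpha)=\|D\|_2,\quad \delta_4(F,\alpha)=\|D^*\|_2,\qquad (s_2,s_3,s_4)=(1,0,-2).
\]
We have $D(t)=\E k_t(X)$ and $D^*(t)=\E k^*_t(X)$, where $k_t=\alpha\xi_t+\zeta_t$, $k_t^*=\alpha\xi^*_t+\zeta^*_t$ and
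\begin{align*}
\xi_t(x)&=\frac{e^{-t}-e^{-tx}}{tx}, & \zeta_t(x)&=\xi_t(x)-e^{-tx},\\
\xi^*_t(x)&=e^{-t}-\frac{e^{-tx}}{x}, & \zeta^*_t(x)&=-\Big(t+\frac1x\Big)e^{-tx}.
\end{align*}
If $f$ is any of these four functions, then, with an absolute constant $C$,
\begin{equation}\label{kernel}
\sup_{x\ge1}|f(x)|+\sup_{x\ge1}|xf'(x)|+\int_1^\infty|f'(x)|\dd x\le Ce^{-t/2}.
\end{equation}
Indeed, on $[1,\infty)$ we have $0\le\xi_t\le e^{-t}$ and $x\xi_t'=e^{-tx}-\xi_t$, and $\xi_t$ is unimodal because $x^2\xi_t'$ decreases. The remaining terms are monotone in $x$ and are estimated directly.

In Subsections \ref{red}--\ref{ineq}, all constants depend only on $\alpha$ and can be chosen uniformly for $\alpha$ in a compact subset of $(0,\infty)$.

\subsection{From the Stein identity to analytic test functions}\label{red}
We first solve the Stein identity for the Laplace transform.

\begin{lem}\label{invert}
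Suppose that $\E(1/X)<\infty$, and put $\lambda=\frac{\alpha+1}{\alpha}\E(1/X)$. Then
\begin{gather*}
\|\LL_F-\lambda\LL_\alpha\|_\infty\le(2+1/\alpha)\delta_2,\qquad \alpha|1-\lambda|\le\delta_2,\\
\|\LL_F-\lambda\LL_\alpha\|_2\le3\delta_3,\qquad \|t(\LL_F-\LL_\alpha)\|_2\le2\delta_4.
\end{gather*}
\end{lem}
\begin{proof}
Let $\mathcal Tf(t)=(\alpha+1)\int_1^\infty f(ty)y^{-\alpha-1}\dd y-f(t)$. From $\partial_t(t\xi_t)=e^{-tx}-e^{-t}/x$ we get $k_t=\alpha\xi_t-t\partial_t\xi_t-e^{-t}/x$. Hence
\[
\int_1^\infty k_{ty}(x)y^{-\alpha-1}\dd y=-\int_1^\infty\partial_y\big(\xi_{ty}(x)y^{-\alpha}\big)\dd y-\frac{\LL_\alpha(t)}{\alpha x}=\xi_t(x)-\frac{\LL_\alpha(t)}{\alpha x}.
\]
Since $|\xi_t(x)|\le|1-1/x|$, Fubini's theorem gives $\mathcal TD=\LL_F-\lambda\LL_\alpha$. Minkowski's inequality bounds the norm of $\mathcal T$ on $L^p$ by $1+(\alpha+1)/(\alpha+1/p)$, which proves the first and third claims. The second holds because $D(0+)=\alpha(1-\lambda)$ by dominated convergence.

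Next, $D^*(t)=tD(t)+\alpha(1-\lambda)e^{-t}$, as noted in Remark 2 of \citet{BEK}. An integration by parts gives $\mathcal T(e^{-t}/t)=-\LL_\alpha/\alpha$. Thus $\mathcal T(D^*/t)=\LL_F-\LL_\alpha$, that is,
\[
t\big(\LL_F(t)-\LL_\alpha(t)\big)=(\alpha+1)\int_1^\infty D^*(ty)y^{-\alpha-2}\dd y-D^*(t).
\]
Minkowski's inequality gives the last claim.
\end{proof}

The rest of the argument uses the substitution $z=\cosh w$. It maps the strip $|\im w|<\pi$ onto $\mathbb C\setminus(-\infty,-1]$ and identifies only $w$ with $-w$. An even entire function of $w$ is therefore a holomorphic function of $z$ on this slit plane, and we use the same symbol for both. Points $x\ge1$ correspond to $w\ge0$, and points $0<x<1$ to $w=i\theta$ with $0<\theta<\pi/2$. Put $v(z)=|\im w|$. Since $\re\cosh(u+iv)=\cosh u\cos v$, for $\tau\ge2$ we have
\begin{equation}\label{strip}
v(z)\le\frac\pi2+\frac2\tau\qquad\text{on }\ \Pi_\tau:=\{\re z>-1/\tau\}.
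\end{equation}
Under $P(\alpha)$, the variable $w\ge0$ has the density
\[
p(w)=\alpha|\sinh w|(\cosh w)^{-\alpha-1},
\]
which we regard as an even function on $\R$. Its maximum $M$ on $[0,\infty)$ is attained only at the point $a_*$ with $\cosh a_*=x_*:=\sqrt{1+1/\alpha}$, and $\kappa_\alpha=\pi^2M$.

\begin{lem}\label{transfer}
Let $\tau\ge2$, $\lambda>0$ and $R=\LL_F-\lambda\LL_\alpha$, and suppose that
\[
\min\big\{\tau^{1/2}\|R\|_\infty,\ \|R\|_2,\ \tau^{-1}\|tR\|_2\big\}\le Be^{-\pi\tau}.
\]
If $h$ is holomorphic on $\Pi_\tau$ and
\begin{equation}\label{growth}
|h(z)|\le A\,e^{\tau(\pi/2+v(z))}(1+|z|)^{-2},\qquad z\in\Pi_\tau,
\end{equation}
then $|\int h\dd(F-\lambda F_\alpha)|\le CAB$.
\end{lem}
\begin{proof}
By \eqref{strip}, $|h(z)|\le CAe^{\pi\tau}(1+|z|)^{-2}$ on $\Pi_\tau$. By the Paley--Wiener theorem for the Hardy space of a half-plane, $h(z)=\int_0^\infty e^{-tz}\varphi(t)\dd t$ with $\|e^{t/\tau}\varphi\|_2\le CAe^{\pi\tau}$. In particular $\varphi$ is integrable, so
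\[
\Big|\int h\dd(F-\lambda F_\alpha)\Big|=\Big|\int_0^\infty\varphi R\dd t\Big|\le CAe^{\pi\tau}\|e^{-t/\tau}R\|_2 .
\]
The last norm is at most $\min\{\tau^{1/2}\|R\|_\infty,\|R\|_2\}$. This settles the first two cases.

In the third case let $G(z)=\int_z^{+\infty}h$ for $\re z>0$. Write $z=\cosh(u+iv)$ with $u\ge0$ and $|v|<\pi/2$. Integrate along $\cosh(u+is)$ from $s=v$ to $s=0$, and then along the real axis. On the first part of the path, $1+|\cosh(u+is)|\asymp e^u$ and $|\sinh(u+is)|\le e^u$. Hence
\[
|G(z)|\le CAe^{\pi\tau/2}e^{-u}\Big(\int_0^{\pi/2}e^{\tau s}\dd s+1\Big)\le\frac{CAe^{\pi\tau}}{\tau(1+|z|)}.
\]
So $G$ is the Laplace transform of a function $\varphi_1$ with $\|\varphi_1\|_2\le CAe^{\pi\tau}/\tau$, and $h=-G'$ is that of $t\varphi_1$. Both $t\LL_\alpha$ and $t\LL_F=tR+\lambda t\LL_\alpha$ lie in $L^2$. Fubini's theorem therefore gives $\int h\dd(F-\lambda F_\alpha)=\int\varphi_1\,tR\dd t$, and the Cauchy--Schwarz inequality finishes the proof.
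\end{proof}

\subsection{One-sided approximation of an indicator}
We use the cut-off
\[
r(z)=\Big(\frac{N}{N+z}\Big)^2,\qquad N=e^{\tau/2}.
\]
On $\Pi_\tau$ it satisfies $|r(z)|\le C\min\{1,e^\tau(1+|z|)^{-2}\}$. As $e^\tau\le C\tau^{-2}e^{\pi\tau/2}$, it obeys \eqref{growth} with $A=C\tau^{-2}$, and so does its product with any function bounded by $Ce^{\tau v(z)}$.

\begin{lem}\label{sandwich}
There is a constant $\tau_0$ with the following property. For every $\tau\ge\tau_0$ and $x_0\ge1$, with $\chi$ the indicator of $(0,x_0]$, there are holomorphic functions $S^\pm$ on $\Pi_\tau$ such that $S^-\le\chi\le S^+$ on $(0,\infty)$,
\begin{equation}\label{excess}
\int|S^\pm-\chi|\dd F_\alpha\le\frac{\pi M}{2\tau}+\frac C{\tau^2},
\end{equation}
and $rS^\pm$ satisfy \eqref{growth} with $A=C\tau^{-2}$.
\end{lem}
\begin{proof}
\emph{1. The extremal function.} Following \citet{vaaler}, consider the odd entire function
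\[
H(z)=\Big(\frac{\sin\pi z}{\pi}\Big)^2\bigg(\sum_{\nu\ne0}\frac{\operatorname{sgn}\nu}{(z-\nu)^2}+\frac2z\bigg).
\]
We need its basic inequality for complex arguments, so we include a proof. For $\re z>0$, the identity $\sum_{\nu\in\mathbb Z}(z-\nu)^{-2}=\pi^2/\sin^2\pi z$ gives
\[
\frac{\pi^2(1-H(z))}{\sin^2\pi z}=\frac1{z^2}+2\sum_{\nu\ge1}\frac1{(z+\nu)^2}-\frac2z=\int_0^\infty b(t)e^{-zt}\dd t=\frac1{z^2}\int_0^\infty b''(t)e^{-zt}\dd t,
\]
where $b(t)=t\coth(t/2)-2$. Here $b(0)=b'(0)=0$, $b'(\infty)=1$ and $b''=b/(2\sinh^2(t/2))\ge0$, so the last integral has modulus at most $1$. With $H_\tau(w)=H(\tau w/\pi)$ and $K_\tau(w)=\sin^2(\tau w)/(\tau w)^2$ we obtain
\begin{equation}\label{HK}
|H_\tau(w)-1|\le|K_\tau(w)|,\qquad\re w\ge0.
\end{equation}
Moreover, $\int_\R K_\tau=\pi/\tau$ and
\begin{equation}\label{Kb}
|K_\tau(u+iv)|=\frac{\sin^2\tau u+\sinh^2\tau v}{\tau^2(u^2+v^2)}\le\min\Big\{K_\tau(iv),\frac{\cosh^2\tau v}{\tau^2u^2}\Big\}.
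\end{equation}

\emph{2. Two pairs of approximants.} Write $x_0=\cosh a$ with $a\ge0$, and define the even entire functions
\begin{align*}
I_\tau(w)&=\tfrac12\big(H_\tau(a+w)+H_\tau(a-w)\big), & J_\tau(w)&=\tfrac12\big(K_\tau(a+w)+K_\tau(a-w)\big),\\
U^\pm_\tau(w)&=I_\tau(w)\pm\Big(J_\tau(w)+\frac{2\cos^2\tau w}{\tau^2a^2}\Big), & V_\tau^\pm(w)&=I_\tau(w)\pm\big(J_\tau(w)+2K_\tau(w)\big),
\end{align*}
where $U_\tau^\pm$ requires $a>0$. They are real on both axes. For $w\ge0$, \eqref{HK} and the oddness of $H_\tau$ give $|I_\tau-\chi|\le J_\tau$. For $w=i\theta$ with $0<\theta<\pi/2$ we have $\chi=1$, and both $|I_\tau-1|$ and $|J_\tau|$ are at most $|K_\tau(a+i\theta)|$. By \eqref{Kb},
\[
U_\tau^-\le\chi\le U_\tau^+\quad\text{and}\quad V_\tau^-\le\chi\le V_\tau^+\qquad\text{for all }x>0.
\]
Since $H_\tau-\operatorname{sgn}$ is odd and integrable, $\int_0^\infty(I_\tau-\chi)\dd w=0$. The nonnegative functions $J_\tau\pm(I_\tau-\chi)$ therefore have integral $\pi/(2\tau)$ over $w\ge0$. As $p\le M$,
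\begin{equation}\label{Uexcess}
\int|U_\tau^\pm-\chi|\dd F_\alpha\le\frac{\pi M}{2\tau}+\frac2{\tau^2a^2}.
\end{equation}

\emph{3. The case $p(a)\le M/5$.} Take $S^\pm=V^\pm_{\tau/2}$. The function $p$ is bounded and Lipschitz with $p(0)=0$, and the normalized Fej\'er kernel is an approximate identity. Hence, uniformly in $a$ as $\tau\to\infty$,
\[
\int|S^\pm-\chi|\dd F_\alpha\le\int_\R\big(K_{\tau/2}(w-a)+K_{\tau/2}(w)\big)p(w)\dd w=\frac{2\pi}\tau\big(p(a)+o(1)\big).
\]
This is at most $\pi M/(2\tau)$ for large $\tau$. By \eqref{HK} and \eqref{Kb}, $|S^\pm(z)|\le Ce^{\tau v(z)}$, which gives the growth bound.

\emph{4. The case $p(a)>M/5$.} Now $c\le a\le C$. Take
\[
S^\pm=\psi\,U_\tau^\pm+(1-\psi)\,U^\pm_{\tau/2},\qquad\psi(z)=\Big(\frac{4x_0z}{(z+x_0)^2}\Big)^2 .
\]
Since $0\le\psi\le1$ on $(0,\infty)$, we have $S^-\le\chi\le S^+$. For $x=\cosh w$ with $w\ge0$,
\[
1-\psi\le2\Big(\frac{x-x_0}{x+x_0}\Big)^2=2\tanh^2\frac{w+a}2\,\tanh^2\frac{w-a}2\le\frac{(w-a)^2}{2},
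\]
while $|U_{\tau/2}^\pm-\chi|\le8\tau^{-2}\big((w-a)^{-2}+a^{-2}\big)$. Thus $(1-\psi)|U^\pm_{\tau/2}-\chi|\le C\tau^{-2}$ on $[1,\infty)$, and \eqref{excess} follows from \eqref{Uexcess}.

On $\Pi_\tau$, with $v=v(z)$, we have $|\psi|\le C(1+|z|)^{-2}$, $|U^\pm_{\tau/2}|\le Ce^{\tau v}$ and
\[
|U_\tau^\pm|\le C\big(K_\tau(iv)+\tau^{-2}e^{2\tau v}\big)\le C\tau^{-2}e^{\tau(\pi/2+v)}.
\]
For the last step use \eqref{strip}, together with $K_\tau(iv)\le e^\tau$ if $v\le1/2$ and $K_\tau(iv)\le\tau^{-2}e^{2\tau v}$ if $v>1/2$. These estimates give the growth bound for $rS^\pm$.
\end{proof}

\subsection{The stability inequality}\label{ineq}
\begin{thm}\label{main}
Let $\alpha>0$, let $X$ be any positive random variable with law $F$, and suppose that $d=\|F-F_\alpha\|_\infty>0$. Let $j\in\{2,3,4\}$, and if $j=3$ assume that $\E\log X\le1/\alpha$. Then
\[
\delta_j(F,\alpha)^2\ge c\,d^{s_j}\exp(-\kappa_\alpha/d),
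\]
where $c>0$ depends only on $\alpha$ and can be chosen uniformly on compact subsets of $(0,\infty)$.
\end{thm}
\begin{proof}
We may assume that $\E(1/X)<\infty$. We show that, after enlarging $\tau_0$, for all $\tau\ge\tau_0$,
\begin{equation}\label{impl}
\delta_j^2\le\tau^{-s_j}e^{-2\pi\tau}\quad\Longrightarrow\quad d\le\frac{\pi M}{2\tau}+\frac{C_0}{\tau^2}.
\end{equation}
Assume the left side. Let $\lambda$ be as in Lemma \ref{invert} if $j\in\{2,3\}$, and let $\lambda=1$ if $j=4$. By Lemma \ref{invert}, the hypothesis of Lemma \ref{transfer} holds with $B=C$. Hence, for every $x_0\ge1$,
\begin{equation}\label{three}
\Big|\int h\dd(F-\lambda F_\alpha)\Big|\le C\tau^{-2},\qquad h\in\{r,\,rS^+,\,rS^-\}.
\end{equation}
Splitting at $x=\sqrt N$ also gives $\int(1-r)\dd F_\alpha\le2N^{-1/2}+N^{-\alpha/2}\le C\tau^{-2}$.

We claim that $|\lambda-1|\le C\tau^{-2}$. This is trivial for $j=4$ and follows from Lemma \ref{invert} for $j=2$. Let $j=3$. Since $\int r\dd F\le1$, \eqref{three} gives $\lambda\le1+C\tau^{-2}$. For the other direction use
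\[
\ell(x)=\log(1+N/x)=\int_0^\infty e^{-tx}\,\frac{1-e^{-Nt}}t\dd t .
\]
As $\|(1-e^{-Nt})/t\|_2^2\le2N$, Lemma \ref{invert} gives $|\int\ell\dd(F-\lambda F_\alpha)|\le3\sqrt{2N}e^{-\pi\tau}\le C\tau^{-2}$. Put $L=\log N-1/\alpha$, which exceeds $1$ for large $\tau$. The moment assumption gives $\int\ell\dd F\ge L$, whereas
\[
\int\ell\dd F_\alpha=L+\int\log(1+x/N)\dd F_\alpha\le L+CN^{-\min\{1,\alpha/2\}}\le L+C\tau^{-2}.
\]
Therefore $\lambda\ge1-C\tau^{-2}$, and the claim is proved. Together with \eqref{three} it yields $\int(1-r)\dd F\le C\tau^{-2}$.

Since $F$ is a positive measure and $rS^-\le r\chi\le rS^+$, we now obtain
\begin{align*}
\pm\big(F(x_0)-F_\alpha(x_0)\big)&\le\pm\int r\chi\dd(F-\lambda F_\alpha)+C\tau^{-2}\\
&\le\pm\int rS^\pm\dd(F-\lambda F_\alpha)+\lambda\int|S^\pm-\chi|\dd F_\alpha+C\tau^{-2}\le\frac{\pi M}{2\tau}+\frac{C_0}{\tau^2}.
\end{align*}
For $x_0<1$ we have $|F(x_0)-F_\alpha(x_0)|\le F(1)-F_\alpha(1)$. This proves \eqref{impl}.

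Finally, fix $\tau_1\ge\tau_0$ with $\pi M\tau_1>2C_0$, and take $\tau=\pi M/(2d)+\tau_1$. Then
\[
d-\frac{\pi M}{2\tau}=\frac{\tau_1d}{\tau}\ge\frac{\pi M\tau_1}{2\tau^2}>\frac{C_0}{\tau^2}.
\]
So the left side of \eqref{impl} fails, that is, $\delta_j^2>\tau^{-s_j}e^{-2\pi\tau_1}e^{-\kappa_\alpha/d}$. Since $d\le1$, we have $\tau\asymp1/d$, and the theorem follows.
\end{proof}

\begin{rem}
The moment condition for $j=3$ cannot be omitted. Let $F=\frac12F_\alpha+\frac12\varepsilon_y$ and $y\to\infty$. Then $D(t)=k_t(y)/2\to0$ for each $t>0$, so $\delta_3\to0$ by \eqref{kernel}, while $d\to1/2$. A similar escape of mass is known for kernel Stein discrepancies (\citet{gorham}).
\end{rem}

\subsection{Sharpness of the inequality}
One family of laws attains all three bounds. From now on, constants may depend on the fixed value of $\alpha$.

\begin{thm}\label{sharp}
Let $\alpha>0$. For every sufficiently small $d>0$ there is a law $F$ on $[1,\infty)$ with $\E\log X=1/\alpha$ such that
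\begin{itemize}
\item[(a)] $\delta_j(F,\alpha)^2\le C\,d^{s_j}\exp(-\kappa_\alpha/d)$ for $j=2,3,4$;
\item[(b)] $\|F-G\|_\infty>d$ for every continuous distribution function $G$, and $\|F-F_\alpha\|_\infty\le d+Cd^2$;
\item[(c)] $1-F(x)\le Cx^{-\alpha}$ for $x\ge1$, and $F(1+y)\ge cy$ for $0\le y\le1$.
\end{itemize}
\end{thm}
\begin{proof}
We remove from $p$ an analytic minorant that touches it at $a_*$, and replace the minorant by point masses.

\emph{1. The minorant.} Let $\omega(z)=z(z-1)(z+1)^{-\mu}$, where $\mu=\frac{x_*+1}{x_*}+\frac{x_*+1}{x_*-1}>2$. The function
\[
(x+1)(\log\omega)'(x)=\frac{x+1}x+\frac{x+1}{x-1}-\mu
\]
has a negative derivative on $(1,\infty)$ and vanishes at $x_*$. So $x_*$ is the unique maximum point of $\omega$ there, and it is nondegenerate. The ratio
\[
\frac{\log(p(w)/M)}{\log(\omega(\cosh w)/\omega(x_*))},\qquad w>0,
\]
extends continuously to $a_*$, tends to $1/2$ as $w\to0$, and tends to $\alpha/(\mu-2)$ as $w\to\infty$. It is therefore bounded. Fix an integer $m$ above its supremum with $m\ge4$ and $m(\mu-2)\ge4$, and put
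\[
Q(z)=M\big(\omega(z)/\omega(x_*)\big)^m,\qquad q(w)=Q(\cosh w).
\]
Then $0\le q\le p$ on $\R$, $q(a_*)=M$, and $q(w)/p(w)\to0$ as $w\to0$.

\emph{2. Discretization.} Let $\tau$ be the largest integer multiple of $\pi/a_*$ with $\tau+1\le\pi M/(2d)$. Then $\tau\asymp1/d$ and $e^{-2\pi\tau}\asymp e^{-\kappa_\alpha/d}$. With $w_\nu=\pi\nu/\tau$, define a signed measure $\sigma$ on $(1,\infty)$ by
\[
\int g\dd\sigma=\frac\pi\tau\sum_{\nu\ge1}q(w_\nu)g(\cosh w_\nu)-\int_0^\infty q(w)g(\cosh w)\dd w .
\]
The measure $F_\alpha+\sigma$ is nonnegative and has an atom of mass $\pi M/\tau$ at $x_*$.

Let $g(z)$ be $e^{-tz}$, $e^{-tz}/z$ or $\log z$, with $t\ge0$. The function $q(w)g(\cosh w)$ is even and vanishes at $0$. It is holomorphic for $|\im w|<\pi/2$, and it is continuous and $O(e^{-|\re w|})$ on the closed strip. Apply Poisson summation, move the Fourier integrals to the line $\im w=\pi/2$, and use $\cosh(u+i\pi/2)=i\sinh u$. This gives
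\begin{equation}\label{poisson}
\int g\dd\sigma=\sum_{l\ge1}e^{-\pi\tau l}\int_\R g(iy)\,W(y)\,e^{2i\tau l\arsinh y}\dd y,\qquad W(y)=\frac{Q(iy)}{\sqrt{1+y^2}}.
\end{equation}
By the choice of $m$, $|W(y)|+|yW'(y)|\le C\min\{y^4,y^{-4}\}$.

Put $A_0(t)=\int e^{-tx}\dd\sigma$ and $A_1(t)=\int x^{-1}e^{-tx}\dd\sigma$. For these two choices of $g$, the integrals in \eqref{poisson} are Fourier transforms evaluated at $t$. Plancherel's theorem, preceded by one integration by parts in the case of $tA_0$, gives
\begin{equation}\label{L2}
\|A_0\|_2+\|A_1\|_2+\tau^{-1}\|tA_0\|_2\le Ce^{-\pi\tau}.
\end{equation}
For pointwise bounds we use van der Corput's inequality on an interval (\citet[Chapter VIII, \S1.2]{stein93}):
\[
\Big|\int e^{i\phi}f\Big|\le C(\min|\phi''|)^{-1/2}\Big(\sup|f|+\int|f'|\Big).
\]
On each interval $2^\nu\le\pm y\le2^{\nu+1}$, $\nu\in\mathbb Z$, the phase $\phi(y)=2\tau l\arsinh y-ty$ satisfies $|\phi''|\ge c\tau4^{-|\nu|}$. For each of the amplitudes $f=W$, $W/(iy)$ and $W\log(iy)$, the last bracket is at most $C8^{-|\nu|}$. Summing over $\nu$ and $l$ gives
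\begin{equation}\label{Linf}
\sup_{t\ge0}|A_0(t)|+|A_1(0)|+\Big|\int\log x\dd\sigma\Big|\le C\tau^{-1/2}e^{-\pi\tau}.
\end{equation}

\emph{3. Normalization.} Let $\vartheta_0=\int\dd\sigma$, $\vartheta_1=\alpha\int\log x\dd\sigma$ and $\eta=3(|\vartheta_0|+|\vartheta_1|)$. By \eqref{Linf}, $\eta\le C\tau^{-1/2}e^{-\pi\tau}$. The numbers
\[
\eta_1=\tfrac\eta2+(1-\eta)\big(\vartheta_1-\tfrac32\vartheta_0\big),\qquad\eta_2=\tfrac\eta2+(1-\eta)\big(\tfrac12\vartheta_0-\vartheta_1\big)
\]
lie in $[0,\eta]$. A direct calculation shows that
\[
F=(1-\eta)(F_\alpha+\sigma)+\eta_1\varepsilon_{\exp(1/(2\alpha))}+\eta_2\varepsilon_{\exp(3/(2\alpha))}
\]
is a probability law with $\E\log X=1/\alpha$.

\emph{4. Verification.} The kernels $k_t$ and $k_t^*$ have mean zero under $F_\alpha$. By \eqref{kernel}, the last two atoms contribute $O(\eta e^{-t/2})$ to $D(t)$ and $D^*(t)$. Since $A_1'=-A_0$,
\begin{align*}
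\int k_t\dd\sigma&=(\alpha+1)\Big(\frac1t\int_0^tA_0(s)\dd s-A_1(0)\frac{1-e^{-t}}t\Big)-A_0(t),\\
\int k_t^*\dd\sigma&=\alpha e^{-t}A_0(0)-tA_0(t)-(\alpha+1)A_1(t).
\end{align*}
Now \eqref{L2}, \eqref{Linf} and Hardy's inequality give $\delta_j^2\le C\tau^{-s_j}e^{-2\pi\tau}$, which is (a).

For small $d$ we have $\eta(\tau+1)<1$, so the atom at $x_*$ has mass at least $(1-\eta)\pi M/\tau>\pi M/(\tau+1)\ge2d$. This proves the first part of (b). Comparing (a) with Theorem \ref{main} for $j=3$ gives $1/d-1/\|F-F_\alpha\|_\infty\le C$, which proves the second part. Finally, (c) follows from $q(w)\le p(w)\le Ce^{-\alpha w}$ for $w\ge0$, and from $q\le p/2$ near $w=0$.
\end{proof}

\begin{rem}
The atoms are not essential. Replace each of them by a smooth bump, symmetric in $\log x$, of a common small width. This preserves $\E\log X$. By \eqref{kernel}, it also preserves (a) and the inequality $\|F-F_\alpha\|_\infty>d$ if the width is small enough. Thus Theorem \ref{main} is also sharp among laws with a smooth density on $(1,\infty)$.
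\end{rem}

\section{Test statistics}\label{stat}
Let $X_1,\dots,X_n$ be independent and identically distributed on $[1,\infty)$. We treat two problems together:
\begin{itemize}
\item \emph{known scale:} $\mathcal P=\{P(a):a>0\}$ and $\hat\beta=1$;
\item \emph{unknown scale:} $\mathcal P=\{P(a,b):a,b>0\}$ and $\hat\beta=\min_iX_i$.
\end{itemize}
The null hypothesis $\mathscr H_0$ is that the law of $X_1$ belongs to $\mathcal P$. In the second problem the statistics below are scale invariant, so the results cover every law whose support is bounded away from $0$.

Put $Y_i=X_i/\hat\beta$ and $\hat\alpha=n/\sum_i\log Y_i$. Let $\mathbb F_n$ and $\hat F_n$ be the empirical distribution functions of the $X_i$ and of the $Y_i$. Fix $j\in\{2,3,4\}$ and define
\[
T_n=\delta_j(\hat F_n,\hat\alpha).
\]
For known scale, $T_n$ equals $\mathscr{DS}_2$, $\sqrt{\mathscr{DS}_3}$ and $\sqrt{S_n}$ for $j=2,3,4$, respectively. Since $\int\log x\dd\hat F_n=1/\hat\alpha$, Theorem \ref{main} applies to the pair $(\hat F_n,\hat\alpha)$ for each $j$.

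Fix a level $\gamma\in(0,1)$, and let $c_n(a)$ be the $(1-\gamma)$-quantile of $T_n$ under $P(a)$. The parametric bootstrap test rejects if $T_n>c_n(\hat\alpha)$. It also rejects if all $Y_i$ equal $1$.

When $j=4$ we omit the stars from $D^*,k^*,\xi^*,\zeta^*$. We write $\|\cdot\|$ for the supremum norm if $j=2$ and for the $L^2$ norm otherwise. For laws $F,G$ on $[1,\infty)$ and $a\ge0$, \eqref{kernel} gives
\begin{align}
|D(t;F,a)-D(t;G,a)|&\le C(1+a)e^{-t/2}\|F-G\|_\infty,\label{lip}\\
|D(t;\hat F_n,a)-D(t;\mathbb F_n,a)|&\le C(1+a)e^{-t/2}\log\hat\beta,\label{shift}
\end{align}
by integration by parts and by the mean value theorem, respectively. In particular, for every $a>0$,
\[
T_n\le C(1+a)(1+\hat\alpha/a)\|\hat F_n-F_{\hat\alpha}\|_\infty .
\]
Under $P(a)$, the transformation $X\mapsto X^a$ shows that the joint law of $\hat\alpha/a$ and $\|\hat F_n-F_{\hat\alpha}\|_\infty$ does not depend on $a$. For $a=1$, the quantities $\hat\alpha-1$, $\hat\beta-1$ and $\|\mathbb F_n-F_a\|_\infty$ are $O_P(n^{-1/2})$, and hence so is $\|\hat F_n-F_{\hat\alpha}\|_\infty$. Consequently, for all large $n$,
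\begin{equation}\label{crit}
c_n(a)\le C(1+a)/\sqrt n\qquad\text{for every }a>0.
\end{equation}

\section{Asymptotic Theory}\label{asy}
All results in this section hold for each $j\in\{2,3,4\}$ and for both known and unknown scale.

\subsection{Asymptotic property of the tests under and near $\mathscr H_0$}
Let $\bar\xi(t)=\int\xi_t\dd F_\alpha>0$, let $\mathbb B$ be a Brownian bridge, and define the centered Gaussian process
\[
Z(t)=-\int_1^\infty\mathbb B(F_\alpha(x))\Big(k_t'(x)-\frac{\alpha^2\bar\xi(t)}x\Big)\dd x .
\]

\begin{thm}\label{null}
Let $\alpha_n\to\alpha>0$, and let the $n$th sample come from a law $G_n$ on $[1,\infty)$ with
\[
\|G_n-F_\alpha\|_\infty\to0,\qquad\int\log x\dd G_n=1/\alpha_n,\qquad\sqrt n\,\delta_j(G_n,\alpha_n)\to0 .
\]
Suppose that, for large $n$, $1-G_n(x)\le Cx^{-\alpha/2}$ for $x\ge1$ and $G_n(1+y)\ge cy$ for $0\le y\le1$. Then $\sqrt n\,T_n$ converges in distribution to $\|Z\|$, and the rejection probability tends to $\gamma$. In particular, the test has asymptotic size $\gamma$ under $\mathscr H_0$.
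\end{thm}
\begin{proof}
The bound on $G_n(1+y)$ gives $\log\hat\beta=O_P(1/n)$. Write $\sqrt n(\mathbb F_n-G_n)=\mathbb B_n\circ G_n$, with $\mathbb B_n$ a uniform empirical process. By Donsker's theorem and the Skorokhod representation, we may assume that $\mathbb B_n\to\mathbb B$ uniformly almost surely. Then $\mathbb B_n\circ G_n\to\mathbb B\circ F_\alpha$ uniformly. The bound $\E|\mathbb B_n(G_n(x))|\le Cx^{-\alpha/4}$ controls the tails of the following integrals, so that, in probability,
\[
\sqrt n\Big(\frac1{\hat\alpha}-\frac1{\alpha_n}\Big)=-\int_1^\infty\mathbb B_n(G_n(x))\frac{\mathrm dx}x-\sqrt n\log\hat\beta\longrightarrow-\int_1^\infty\mathbb B(F_\alpha(x))\frac{\mathrm dx}x .
\]
In particular $\hat\alpha\to\alpha$ in probability. Integration by parts gives
\[
\sqrt nD(t;\mathbb F_n,\hat\alpha)=\sqrt nD(t;G_n,\alpha_n)-\int_1^\infty\mathbb B_n(G_n)\,(\alpha_n\xi_t'+\zeta_t')\dd x+\sqrt n(\hat\alpha-\alpha_n)\int\xi_t\dd\mathbb F_n .
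\]
By \eqref{kernel}, the right side converges to $Z$ in the norm $\|\cdot\|$, in probability. Together with \eqref{shift}, this proves the first assertion.

The paths of $Z$ are $O(e^{-t/2})$. They extend continuously to $t=0$, by \eqref{kernel} and because $\mathbb B(F_\alpha(x))\to0$ as $x\to\infty$. So $Z$ is a Gaussian element of both $C_0[0,\infty)$ and $L^2$. The variance of $Z(t)$ is that of $k_t(X)-\alpha^2\bar\xi(t)\log X$ under $P(\alpha)$, which is positive because $k_t$ is bounded. The norm of a nonzero centered Gaussian element of a separable Banach space has a continuous distribution function (\citet{tsirelson}). Let $\Psi$ be that of $\|Z\|$.

The first assertion applies to $G_n=P(a_n)$ for every sequence $a_n\to\alpha$, and gives $\Psi(\sqrt n\,c_n(a_n))\to1-\gamma$. Hence $\Psi(\sqrt n\,c_n(\hat\alpha))\to1-\gamma$ in probability. Since $\Psi(\sqrt n\,T_n)$ is asymptotically uniform on $(0,1)$, the rejection probability tends to $\gamma$.
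\end{proof}

\subsection{Asymptotic property of the tests under fixed alternatives}
For $S_n$ with known scale and $0<\E\log X<\infty$, the next result is due to \citet{BEK}. No moment condition is needed.

\begin{thm}\label{fixed}
The power tends to $1$ under every fixed law $F\notin\mathcal P$ on $[1,\infty)$.
\end{thm}
\begin{proof}
If the scale is unknown, rescale so that the left endpoint of $F$ is $1$. Then $\hat\beta\to1$ almost surely in both problems. If $F=\varepsilon_1$, the test always rejects. Otherwise $\hat\alpha\to a:=1/\E\log X\in[0,\infty)$ almost surely. By \eqref{kernel}, \eqref{lip}, \eqref{shift} and the Glivenko--Cantelli theorem, $T_n\to\|D(\cdot\,;F,a)\|$. If $a>0$, this limit is positive by Theorem \ref{main}. If $a=0$, it is positive because $D(0+;F,0)=-\E(1/X)<0$. By \eqref{crit}, $c_n(\hat\alpha)\to0$.
\end{proof}

\subsection{The detection boundary}
Let $\rho(F)=\inf_{G\in\mathcal P}\|F-G\|_\infty$ be the distance from $F$ to the null family.

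\begin{thm}\label{boundary}
Let $\alpha>0$ and $0<d_n\to0$, and put $\Lambda_n=n\,d_n^{s_j}\exp(-\kappa_\alpha/d_n)$. Consider sequences of laws $G_n$ on $[1,\infty)$ such that, for large $n$,
\begin{equation}\label{alt}
\rho(G_n)\ge d_n\qquad\text{and}\qquad\|G_n-F_\alpha\|_\infty=O(d_n).
\end{equation}
\begin{itemize}
\item[(a)] If $\Lambda_n\to\infty$, the power tends to $1$ along every such sequence.
\item[(b)] If $\Lambda_n\to0$, there is such a sequence along which the power tends to the level $\gamma$.
\end{itemize}
\end{thm}
\begin{proof}
For (b), let $G_n$ be the law from Theorem \ref{sharp} with $d=d_n$. It satisfies \eqref{alt} and all hypotheses of Theorem \ref{null}, with $\alpha_n=\alpha$.

For (a), note that $\Lambda_n\to\infty$ forces $d_n\ge c/\log n$. By \eqref{alt}, $G_n(1+Cd_n)\ge d_n$ for a suitable $C$. Hence $\hat\beta\le1+Cd_n$ with probability at least $1-e^{-nd_n}\to1$. We have $\hat F_n(y)=\mathbb F_n(\hat\beta y)$ and $|F_\alpha(\hat\beta y)-F_\alpha(y)|\le\alpha\log\hat\beta$. Given $\epsilon>0$, the Dvoretzky--Kiefer--Wolfowitz inequality therefore provides a constant $B$ such that, for large $n$, the event
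\[
\|\mathbb F_n-G_n\|_\infty\le B/\sqrt n,\qquad\|\hat F_n-F_\alpha\|_\infty\le Bd_n
\]
has probability at least $1-\epsilon$. It suffices to show that, for large $n$, the test rejects everywhere on this event.

Suppose that it accepts. By \eqref{crit}, $T_n\le C(1+\hat\alpha)/\sqrt n$. Since $D(t;F_\alpha,\hat\alpha)=(\hat\alpha-\alpha)\bar\xi(t)$, inequality \eqref{lip} gives
\[
|\hat\alpha-\alpha|\,\|\bar\xi\|\le T_n+C(1+\hat\alpha)Bd_n\le C(1+\hat\alpha)d_n .
\]
For large $n$ it follows that $|\hat\alpha-\alpha|\le Cd_n$, and hence that $nT_n^2\le C$.

Now $\hat d=\|\hat F_n-F_{\hat\alpha}\|_\infty$ is also the distance from $\mathbb F_n$ to $P(\hat\alpha,\hat\beta)\in\mathcal P$. Therefore
\[
d_n-B/\sqrt n\le\hat d\le Cd_n .
\]
The map $a\mapsto\kappa_a$ is smooth and $n^{-1/2}=o(d_n^2)$, so $\kappa_{\hat\alpha}/\hat d\le\kappa_\alpha/d_n+C$. Theorem \ref{main}, whose constant is uniform near $\alpha$, gives
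\[
nT_n^2\ge c\,n\,\hat d^{\,s_j}\exp(-\kappa_{\hat\alpha}/\hat d)\ge c\,\Lambda_n .
\]
For large $n$ this contradicts $nT_n^2\le C$.
\end{proof}

To read off the boundary, let $b_n=o(\log n)$ and
\[
d_n=\frac{\kappa_\alpha}{\log n-s_j\log\log n-b_n}.
\]
Then $\Lambda_n\asymp e^{b_n}$, so case (a) occurs if $b_n\to\infty$ and case (b) if $b_n\to-\infty$. The transitions for $\mathscr{DS}_2$, $\mathscr{DS}_3$ and $S_n$ thus take place at
\[
\frac{\kappa_\alpha}{\log n-\log\log n},\qquad\frac{\kappa_\alpha}{\log n},\qquad\frac{\kappa_\alpha}{\log n+2\log\log n},
\]
respectively, each within a window of order $1/\log^2n$. For example, $\kappa_1=\pi^2/2$.

\section{Conclusion and Open problems}\label{concl}
The Stein--Laplace characterizations of the Pareto law have been strengthened to inequalities that require no regularity and are optimal up to a constant factor. The associated bootstrap tests are asymptotically valid and consistent with known or estimated scale. In the worst case they resolve Kolmogorov distances of about $\kappa_\alpha/\log n$, and at second order $S_n$ is the best of the three and $\mathscr{DS}_2$ the weakest. The least favorable laws oscillate rapidly around the Pareto law. Our results, which are purely theoretical, are therefore compatible with the good simulated power against standard alternatives reported by \citet{BK} and \citet{BEK}.

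The constant factors in Theorems \ref{main} and \ref{sharp} have not been determined. Nor has the worst-case limiting power inside the critical window, where $\Lambda_n$ stays bounded away from $0$ and $\infty$.

It would also be of interest to find the corresponding constants for censored samples, for weighted discrepancies, and for other families, such as the Weibull tests of \citet{ebner}.

\end{document}
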